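# Square-root bounds for optimally coordinated traffic diversion with randomly biased link costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Restoring optimal traffic after a road blockage may require diverting vehicles that never used the blocked roads. We ask how many roads are involved. We study integer traffic heading to one destination, with congestion cost $|I|^\gamma$ on each link. Ties are broken by independent linear biases with a log-Lipschitz density.

On random regular graphs with $N$ nodes and Poisson traffic of any fixed density, we break links independently, $B\ge1$ on average. We prove that the optimal flow then changes on at least $c\sqrt{NB}$ links in expectation, for every $\gamma\ge2$ and arbitrarily weak biases. For $\gamma=2$ and $\log^2N$ vehicles per node, we prove that $\sqrt{NB}$ is the correct order up to logarithmic factors.

The upper bound also covers deliberate attacks. Take any regular expander, $\gamma=2$, and Poisson traffic of density at least $C\log N$. With high probability, no set of $B$ broken links carrying total traffic $\Omega$ changes more than $\sqrt{N(B+\Omega)}\log^CN$ links. At fixed density, our upper bound requires $\gamma=2$ and loses a factor $N^{C/W}$, where $W\ge1$ is the width of the biases.

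## I. INTRODUCTION

A blocked road displaces the vehicles that were using it. When traffic is centrally coordinated, it displaces others as well. The diverted vehicles congest new roads, the users of those roads are moved in turn, and so on. The size of this chain reaction decides whether optimal diversion is a local repair or a network-wide operation.

Tai and Yeung [1] studied the question by the cavity method, in the routing model of Yeung and Saad [2]. They observed that vehicles away from the broken links are re-routed. On random regular graphs with 100 nodes, they also found that the change of routes per broken link falls as more links are broken. They did not determine how the change grows with the network.

Earlier studies point in two directions. For real-valued flows with smooth, strongly convex costs, Rebeschini and Tatikonda [3] proved that local perturbations decay exponentially with distance on sufficiently good expanders. For random minimum matching, which is discrete, Houdayer and Martin [4] found numerically that low excitations have size of order $\sqrt N$. Aldous and Percus [5] obtained scaling exponents for near-optimal matchings by non-rigorous methods. On the rigorous side, message passing is known to find a minimum-cost flow when it is unique [6], and the theory of average sensitivity provides approximation algorithms that are stable under link deletion [7]. We know of no earlier theorem giving the order of the change of the exact optimum in the routing model.

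In this paper we bound the number $S$ of links whose traffic changes, when random linear biases make the optimum unique.

1. On random regular graphs, $\mathbb ES\ge c\sqrt{NB}$ for $B$ randomly broken links. This holds for every fixed vehicle density, every $\gamma\ge2$ and arbitrarily weak biases.
2. For $\gamma=2$ and density $\log^2N$, $\mathbb ES$ equals $\sqrt{NB}$ up to powers of $\log N$. This covers the whole range from one broken link to half of the network.
3. For $\gamma=2$, with either dense traffic or wide biases, an upper bound holds on every regular expander for all sets of broken links at once.

Section II defines the model, and Secs. III and IV develop the lower and upper bounds. The theorems are stated and their proofs completed in Sec. V.

## II. MODEL

### A. The network before the blockage

The network $G$ is a simple $k$-regular graph with $N$ nodes and $m=kN/2$ links, where $k\ge3$ is fixed. One node $\mathcal D$ is the destination. Every other node $i$ is the origin of $\Lambda_i$ vehicles. Their total number is $M$, and $\Lambda_{\mathcal D}=-M$. By *Poisson traffic of density* $\rho$ we mean that the $\Lambda_i$, $i\ne\mathcal D$, are independent Poisson variables of mean $\rho$.

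A flow is an integer function $I_{ij}=-I_{ji}$ on the links with $(\operatorname{div}I)_i=\sum_jI_{ij}=\Lambda_i$. The optimal flow minimizes

$$\mathcal H(I)=\sum_{(ij)}\big(|I_{ij}|^\gamma+\xi_{ij}I_{ij}\big),\qquad\gamma\ge2.\tag{1}$$

The biases $\xi_{ij}=-\xi_{ji}$ are independent over links and independent of everything else. They have an even, positive density $g$ with finite first moment, and

$$|\log g(s)-\log g(t)|\le|s-t|/W.\tag{2}$$

An example is $g(s)=e^{-|s|/W}/2W$, whose width $W$ may be arbitrarily small. Reference [2] also breaks ties by a quenched bias, which there multiplies $|I_{ij}|$ rather than $I_{ij}$.

### B. Broken links and the size of the diversion

When a set $\mathcal B$ of links is broken, these links carry no flow, and vehicles cut off from $\mathcal D$ are withdrawn. Let $I$ and $I'$ be the optima before and after the blockage. We define

$$S=\#\{e:I'_e\ne I_e\},\qquad\Omega=\sum_{e\in\mathcal B}|I_e|.$$

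The change in traveling path studied in Ref. [1] is $\sum_e|I'_e-I_e|\ge S$, divided by $M|\mathcal B|$.

Throughout, $N$ is large. The positive constants $c,C$ do not depend on $N$ or on the blockage, and may change from line to line.

### C. Optimality conditions

Put $\mu(y)=|y+1|^\gamma-|y|^\gamma$, so that $\mu(y)-\mu(y-1)\ge2$. Given a flow, the cost of one more step from $i$ to $j$ is $w_{ij}=\mu(I_{ij})+\xi_{ij}$. Hence $w_{ij}+w_{ji}\ge2$. We use three standard facts [8], valid for arbitrary integer loads.

* **(F1)** A flow is optimal if and only if it has a *potential* $\phi$, meaning that $\phi_i-\phi_j\le w_{ij}$ on all directed links.
* **(F2)** Sending one more vehicle from $v$ to $u$ adds to the optimum the cheapest path from $v$ to $u$ for the costs $w$. If $\phi_i$ is the cheapest cost from $i$ to $u$, then $\phi$ is a potential for both optima.
* **(F3)** The optimal cost is a convex function of the number of vehicles sent from $v$ to $u$.

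Almost surely, all optima and cheapest paths are unique. We identify a path with the unit flow along it.

For a directed link $e$, let $I^{e,y}$ be the optimum subject to $I_e=y$, and let $F_e(y)$ be its cost on the other links. The *thresholds*

$$\tau_{e,y}=F_e(y)-F_e(y+1)-\mu(y)$$

do not depend on $\xi_e$, and $\tau_{e,y}-\tau_{e,y+1}\ge2$. The optimum has $I_e>y$ exactly when $\xi_e<\tau_{e,y}$. For a bridge the thresholds are $\pm\infty$, and we set $g(\pm\infty)=0$.

The *return path* $P_e$ is $I^{e,1}-I^{e,0}$ with $e$ omitted. If $I_e=1$, breaking $e$ changes the traffic precisely on $e$ and $P_e$. Orienting the links at random, we measure how often return paths are long by

$$q_L=\frac1m\sum_e\mathbb E\big[g(\tau_{e,0});\ |P_e|\ge L\big].\tag{3}$$

### D. Expanders

An *expander* is a graph whose Laplacian $\Delta$ has spectral gap at least a constant $\lambda>0$. Equivalently, every set $V$ of at most $N/2$ nodes has at least $\alpha|V|$ outgoing links, for a constant $\alpha>0$.

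Standard first-moment counts [9,10] show that a uniformly random $k$-regular graph is an expander with probability $1-O(1/N)$. The same is true after a bounded number of random links are deleted. After the deletion, the endpoints of these links are at mutual distances at least $c\log N$, with probability $1-O(N^{-1/2})$.

On an expander, the formula $\Delta^{-1}_{ij}=\int_0^\infty[(e^{-s\Delta})_{ij}-1/N]\,ds$ gives three estimates for the pseudo-inverse:

* its rows have $\ell^2$ norm $O(1)$;
* its rows have $\ell^1$ norm $O(\log N)$;
* its entries between nodes at distance at least $c\log N$ are $O(N^{-c'})$, for some $c'>0$.

For $\gamma=2$, (F1) reads $|\phi_i-\phi_j-2I_{ij}-\xi_{ij}|\le1$. Summing over $j$ and applying $\Delta^{-1}$ gives, uniformly over the nodes,

$$\phi=\psi+\text{const}+O(\log N),\qquad\psi=\Delta^{-1}(2\Lambda+\operatorname{div}\xi).\tag{4}$$

## III. LOWER BOUNDS BY THE CAVITY APPROACH

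### A. Nearly equal costs and nearly equal paths

The first lemma is an isolation argument in the spirit of Ref. [11].

**Lemma 1.** *Take two networks of degree at most $k$ with fixed loads. Suppose that the links of the second are among those of the first and have the same biases. Send one more vehicle from $v$ to $u$ in each. Let $P,P'$ be the added paths and $h,h'$ their costs. Then*

$$\Pr\big(P,P'\text{ differ within their first }\ell\text{ steps},\ |h-h'|\le x\big)\le C\ell x.$$

*Proof.* On this event, let $a$ be the link by which $P'$ first leaves $P$. It is incident to one of the first $\ell$ nodes of $P$. It is not on $P$, because both paths are self-avoiding.

Fix a link $a$ and all the other biases. The values of $\xi_a$ for which $a\notin P$ split into intervals, according to the flow on $a$ in the first network. On each interval, $P$ and $h$ are constant. Each nonempty interval has length at least 2, since the common potential of (F2) remains valid while $\xi_a$ ranges over a window of length $w_{ij}+w_{ji}$.

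The function $h'$ of $\xi_a$ is piecewise linear, with slope $\pm1$ where $a\in P'$. It has at most three pieces in any unit interval, because thresholds are at least 2 apart. So $\{a\in P',\ |h-h'|\le x\}$ has length at most $6x$ in each unit subinterval of one of our intervals. By Eq. (2), its conditional probability given that interval is at most $Cx$.

Now sum over the intervals and over $a$. At most $k\ell$ links are incident to the first $\ell$ nodes of $P$. ∎

### B. From one broken link to many

Suppose that a blockage changes a fraction $\delta$ of the links. We show that a return path then keeps its first $1/\delta$ steps, up to a constant. A broken link with a long return path therefore contributes about $1/\delta$ changes, which forces $\delta^2$ to be at least of order $B/m$. The contributions are added by an orthogonal expansion, a familiar device in the study of disorder chaos [12].

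**Proposition 2.** *On any $k$-regular network, possibly random, break each link independently with probability $p\le1/2$. For every integer $L\ge1$,*

$$\mathbb ES\ge c\,q_L^2\,m\,\min(\sqrt p,\ pL).$$

*Proof.* Put $\delta=\mathbb ES/m$ and $q=q_L$. Equation (2) implies $g\le C$, so $q\le C$. Fix an integer $\ell\le L$ and a number $x\le1/4$.

For a link $e$, primes refer to the network in which $\mathcal B\setminus\{e\}$ is broken. Call $e$ *faithful* if both of the following hold:

* $|\tau_{e,0}-\tau'_{e,0}|\le x$;
* $I^{e,y}=I'^{\,e,y}$ on the first $\ell$ links of $P_e$, for $y=0$ and $y=1$.

This depends neither on $\xi_e$ nor on whether $e$ is broken. The *weight* of a family of events $\mathcal A_e$ is $m^{-1}\sum_e\mathbb E[g(\tau_{e,0});\mathcal A_e]$. We bound the weights of the three ways in which faithfulness can fail.

*(i) The thresholds differ.* If $e$ is unbroken and $\xi_e$ lies between $\tau_{e,y}$ and $\tau'_{e,y}$, then the flow on $e$ changes. For $s\le1$, intervals of length $s$ adjacent to distinct thresholds $\tau_{e,y}$ are disjoint. Hence

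$$\frac1m\sum_{e,y}\mathbb E\big[g(\tau_{e,y});\ |\tau_{e,y}-\tau'_{e,y}|>s\big]\le\frac{C\delta}s.\tag{5}$$

So this failure has weight at most $C\delta/x$.

*(ii) The thresholds are within $x$, but the return paths split within $\ell$ steps.* By Lemma 1, this has weight at most $C\ell x$.

*(iii) Neither of these occurs, but the flows differ on a link $f$ among the first $\ell$.* At the cost of a factor 2, we may require $e\notin\mathcal B$. Set $\xi_e=\tau_{e,0}$. Then $I^{e,0}$ and $I^{e,1}$ are both optimal. Thus $\xi_f=\tau_{f,y}$, where $y$ and $y+1$ are their values on $f$.

In the broken network, $I'^{\,e,0}$ and $I'^{\,e,1}$ are both within $x$ of optimal, and one of them takes a value outside $\{y,y+1\}$ on $f$. If that value is at least $y+2$, convexity gives

$$\xi_f\le\tau'_{f,y+1}+x\le\tau'_{f,y}-2+x.$$

The other case is symmetric. In both cases $|\tau_{f,y}-\tau'_{f,y}|>1$.

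We now transfer the count from $e$ to $f$. Consider two flows that differ by a unit flow around a cycle $\mathcal C$. The biases for which both are optimal lie in a hyperplane $\sum_{f\in\mathcal C}\pm\xi_f=\text{const}$. Give this set the density $\prod_ag(\xi_a)$ in the coordinates other than $\xi_f$. Since all coefficients are $\pm1$, the resulting measure is the same for every $f\in\mathcal C$.

Let $\nu$ be the sum of these measures over all unordered pairs of such flows. For each link $f$ and each function $\Phi\ge0$,

$$\int_{f\in\mathcal C}\Phi\,d\nu=\sum_y\mathbb E\big[g(\tau_{f,y})\,\Phi|_{\xi_f=\tau_{f,y}}\big].$$

A link $f\in\mathcal C$ is within $\ell$ steps along $\mathcal C$ of at most $2\ell$ links $e$. Equation (5) with $s=1$ therefore bounds the weight of (iii) by $C\ell\delta$.

*Adding the contributions.* Choose $x=c_1q/\ell$ with $c_1$ small. Then either

$$\delta\ge cq^2/\ell,\tag{6}$$

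or the three failures have total weight at most $q/8$. Assume the latter. By Markov's inequality, the following event has weight at least $q/2$: $|P_e|\ge L$, and $e$ is faithful with probability at least $3/4$ over $\mathcal B$.

Call $e$ *good* if, in addition, $\tau_{e,0}-\frac32\le\xi_e\le\tau_{e,0}-\frac12$. The expected number of good links is at least $cqm$.

Condition on everything except $\mathcal B$. Let $Y_f$ be the indicator of $I'_f\ne I_f$. Let $\partial_eY_f$ be its value with $e$ broken minus its value with $e$ unbroken.

A good, faithful, unbroken link $e$ carries flow 1 in both networks. So for good and faithful $e$, we have $\partial_eY_f=1$ on the first $\ell$ links $f$ of $P_e$. Since $\partial_eY_f\ge-1$ always, these links satisfy $\mathbb E_{\mathcal B}\partial_eY_f\ge1/2$ whenever $e$ is good. Bessel's inequality gives

$$\mathbb E_{\mathcal B}Y_f\ge\operatorname{Var}_{\mathcal B}Y_f\ge p(1-p)\sum_e(\mathbb E_{\mathcal B}\partial_eY_f)^2.$$

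Summing over $f$ and averaging yields $\delta\ge cpq\ell$. Either this or Eq. (6) holds, and we take $\ell=\min(L,\lceil p^{-1/2}\rceil)$. ∎

### C. Cavity fields on random regular graphs

For the rest of this section, $G$ is a uniformly random $k$-regular graph with Poisson traffic. We treat two regimes, each with a parameter $\beta$.

* *Fixed density:* $\gamma\ge2$ and $\rho>0$ are fixed, and $\beta=1/2$.
* *Dense traffic:* $\gamma=2$ and $\rho=\log^2N$, and $\beta=(\log N)^{-C}$ for a suitable $C$.

Let $r=k+2$. Choose independent random directed links $e_i=u_i\to v_i$, $1\le i\le r$, and delete them to obtain the cavity graph $G_0$. We work on the event that $G_0$ is an expander in which the $2r$ endpoints are distinct and non-adjacent. This event has probability $1-O(1/N)$.

On this event, every pairing of the endpoints gives a simple regular graph, and all such graphs are equally likely. The law of $G_0$ with its endpoints is therefore *invariant under permutations of the endpoints*. This is the usual switching symmetry [10].

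Let $I(y)$ be the optimum on $G_0$ when each $e_i$ is forced to carry flow $y_i$, and let $F(y)$ be its cost. Write $1_i$ for the unit vectors, and define

$$h_i(y)=F(y+1_i)-F(y),\qquad\kappa=h_1(1_2)-h_1(0).$$

When $y$ and $y+1_i$ lie in $\{0,1\}^r$, we call the path $I(y+1_i)-I(y)$ an *increment*. Each increment comes with the potential $\phi$ of (F2).

**Lemma 3.** *There are a constant $t$ and a permutation-invariant event $\mathcal T$, with $\Pr(\mathcal T)\ge\beta$, such that the following holds. For the potential $\phi$ of any increment, and any event $\mathcal E$ determined by the increments and $\kappa$,*

$$\Pr(\mathcal E\cap\mathcal T)\le\beta^{-1}\Pr\big(\mathcal E,\ \max_j|\phi_{u_j}-\phi_{v_j}|\le t\big).$$

*Proof for fixed density.* Any potential of $I(y)$ satisfies

$$h_j(y-1_j)\le\phi_{v_j}-\phi_{u_j}\le h_j(y).$$

It is therefore enough to show that each $h_j(y)$, $y\in\{-1,0,1\}^r$, is tight, that is, bounded in probability as $N\to\infty$. We then let $\mathcal T$ be the event that all of them are at most $t$ in absolute value under every permutation.

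We first show that the flow on a random link of $G$ is tight. With high probability, $M+\sum_e|\xi_e|\le CN$. Take a potential $\phi$ of the optimum on $G$, and let $V_s=\{\phi\ge s\}$.

A link $i\to j$ leaving $V_s$ has $\mu(I_{ij})\ge-|\xi_{ij}|$, and hence $I_{ij}\ge-|\xi_{ij}|$. The net flow out of $V_s$ is at most $M$. So for any integer $K\ge1$, all but $2CN/K$ of the leaving links have $I_{ij}<K$ and $|\xi_{ij}|<K$. These links end in $V_{s-K'}$, where $K'=\mu(K)+K$.

Given $\epsilon>0$, take $K\ge4C/\alpha\epsilon$. Whenever $\epsilon N\le|V_s|\le(1-\epsilon)N$, expansion gives

$$|V_{s-K'}|\ge|V_s|+\alpha\epsilon N/2k.$$

Thus all but $2\epsilon N$ of the potentials lie in an interval of bounded length, and (F1) gives tightness of the flow on a random link.

The flows within any fixed distance of the $e_j$ are then tight as well. By (F2), they remain tight after a tight number of unit changes to the loads or the forced values.

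Now fix $j$ and $y$. Write $h(z;\Lambda)$ for $h_j(y)$ with $y_j$ replaced by $z$. If $e_j$ is left free while the other cavity links are forced, its flow is tight. By convexity there is a $K\ge1$ such that, with probability at least $1-\epsilon$,

$$h(K;\Lambda)\ge-\mu(K)-K,\qquad h(-K-1;\Lambda)\le\mu(K)+K.\tag{7}$$

Put $n=K-y_j$, and let $\mathcal D$ absorb any added vehicles. Then

$$h(K;\Lambda+n1_{u_j})=h(y_j;\Lambda+n1_{v_j}),$$

because the loads on $G_0$ coincide.

On each side of this identity, scatter the $n$ added vehicles independently and uniformly over the $R$ nodes of $G_0$ nearest to where they were added. For a large constant $R$, the resulting loads are within total variation distance $\epsilon$ of Poisson traffic. Moving a vehicle across a link $ii'$ changes an optimal cost by at most $|w_{ii'}|+|w_{i'i}|$. So the scattering changes each side by a tight amount.

The first bound in Eq. (7) therefore bounds $h(y_j;\Lambda)$ below by a constant, with probability $1-O(\epsilon)$. The second bounds it above in the same way.

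*Proof for dense traffic.* For a graph $H$, put $Z^H=-N\Delta_H^{-1}1_{\mathcal D}$. Given the graph, the mean of $\psi$ in Eq. (4) is $2\rho Z^H$. We claim that, with probability at least $(\log N)^{-C}$, the function $Z^{G_0}$ varies by at most $1/\log N$ over the endpoints. We use the identity

$$Z^H-Z^{H'}=\Delta_H^{-1}(\Delta_{H'}-\Delta_H)Z^{H'}.\tag{8}$$

Choose $2r$ random directed links $a_i\to b_i$ of $G$. Delete them, and join $b_{2i-1}$ to $b_{2i}$ for each $i\le r$. Call the result $G_1$. By the switching symmetry, $G_1$ with the nodes $a_i$ has the law of $G_0$ with its endpoints, up to an error $O(1/N)$.

Given $G$, the numbers $\zeta_i=Z^{G-a_ib_i}(a_i)$ are independent and identically distributed. The average of $|Z^G|$ over the nodes is $O(\log N)$. By Eq. (8), $|\zeta_i|\le C\log N$ with probability at least $1/2$. So some interval of length $1/(2\log N)$ contains $\zeta_1$ with probability at least $c/\log^2N$. By Jensen's inequality, it contains all the $\zeta_i$ with probability at least $(c/\log^2N)^{2r}$.

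Except with probability $O(N^{-c})$, two further things hold. Each $a_i$ is at distance at least $c\log N$ in $G_1$ from the other $4r-1$ chosen nodes, and $|Z^G|\le N^{c'/2}$ at all chosen nodes. Equation (8) then gives $Z^{G_1}(a_i)=\zeta_i+O(N^{-c'/2})$, which proves the claim.

Given such a graph $G_0$ and two endpoints $u,v$, put $\Gamma=\Delta_{G_0}^{-1}(1_u-1_v)$. Then

$$\psi_u-\psi_v=2\sum_{z\ne\mathcal D}\Lambda_z(\Gamma_z-\Gamma_{\mathcal D})+\langle\Gamma,\operatorname{div}\xi\rangle.$$

Here $N|\Gamma_{\mathcal D}|\le1/\log N$, so the first term has mean $O(\log N)$ and variance $O(\rho)$. The second term has mean absolute value $O(\log N)$.

Let $\mathcal T$ be the event that $\psi$ varies by at most $C\log N$ over the endpoints, and that all loads at the endpoints and their neighbors are within $C\log N$ of $\rho$. We have shown that $\Pr(\mathcal T)\ge(\log N)^{-C}$.

On $\mathcal T$, Eq. (4) gives $|\phi_{u_j}-\phi_{v_j}|\le C\log N$. Choose an integer function $n=O(\log N)$, supported on $u_1,\dots,u_r$, with

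$$|\phi_{u_j}+2n_{u_j}-\phi_{v_j}|\le1.$$

Replace $\Lambda$ by $\Lambda+\Delta_{G_0}n$. This adds the gradient of $n$ to every $I(y)$, and adds $2n$ to $\phi$ up to a constant. It changes $F$ by an affine function of $y$. The increments and $\kappa$ are therefore unchanged.

This map is at most $(C\log N)^r$-to-one. It moves boundedly many loads within a range $\rho\pm C\sqrt\rho$, so it changes their probability by a bounded factor. The lemma follows with $t=1$. ∎

### D. The length of the return path

**Proposition 4.** *In both regimes, $q_L\ge c\beta^2$ for $L=\lfloor c\beta^2\sqrt N\rfloor$.*

*Proof.* Let $x=N^{-1/2}$. We bound three events within $\mathcal T$, and then show that their permuted copies cover $\mathcal T$.

*(i) Some increment has at least $L$ links.* Consider $I(y+1_i)-I(y)$, and suppose that its potential obeys the bound of Lemma 3. With conditional probability at least $c$, the biases of the links $e_j$, $j\ne i$, satisfy (F1) for this potential and the flows $y_j$. The increment is then the return path $P_{e_i}$ in $G$, and $|\tau_{e_i,0}|\le t+1$. So (i) has probability at most $Cq_L/\beta$.

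*(ii) All increments have fewer than $L$ links, and $|\kappa|>x$.* By Lemma 3 we may assume $|h_2(0)|\le t$, at the cost of a factor $1/\beta$. Restore the link $e_2$. Its threshold between flows 0 and 1 is $-h_2(0)-1$ when $y_1=0$, and moves by $-\kappa$ when $y_1=1$.

With conditional probability at least $cx$, the bias $\xi_{e_2}$ lies between these two values and within $x$ of the first. Raising $y_1$ from 0 to 1 in $G_0+e_2$ then switches the flow on $e_2$ between 0 and 1. So the added path contains $e_2$. The rest of it is a sum or difference of two increments, so it has at most $2L$ links.

This path is defined without reference to the choice of $e_2$. A uniformly random link lies on a given path of at most $2L$ links with probability at most $2L/m$. So (ii) has probability at most $CL/(\beta xN)$.

*(iii) All increments have fewer than $L$ links, $|\kappa|\le x$, and $I(1_1)-I(0)\ne I(1_1+1_2)-I(1_2)$.* By Lemma 1, this has probability at most $CLx$.

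Suppose now that $\mathcal T$ occurs, and that none of these events occurs under any permutation of the endpoints. Let $P_{ij}$ be the cheapest path from $v_i$ to $u_j$ at the flow $I(0)$, and let $d_{ij}$ be its cost.

For $i\ne i'$ and $j\ne j'$, send two vehicles from $\{v_i,v_{i'}\}$ to $\{u_j,u_{j'}\}$. The new optimum does not depend on how origins and targets are paired. So the change of flow equals

$$P_{ij}+P_{i'j'}=P_{ij'}+P_{i'j}.\tag{9}$$

The change of cost is within $x$ of both $d_{ij}+d_{i'j'}$ and $d_{ij'}+d_{i'j}$.

It follows that $P_{ij}$ and $P_{i'j'}$ share no link. If they crossed a link in opposite directions, exchanging their tails would give $d_{ij'}+d_{i'j}\le d_{ij}+d_{i'j'}-2$. If they shared links only in the same direction, the change of cost would be at least $d_{ij}+d_{i'j'}+2$.

Fix a link $a$ and consider the matrix $(P_{ij}(a))$. It has no two nonzero entries in different rows and different columns, so it is supported on one row or one column. By Eq. (9), it is constant along that row or column. Hence $P_{ij}=X_i+Y_j$, where the $2r$ flows $X_i,Y_j$ have disjoint supports.

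Taking divergences shows that $\sigma=1_{v_i}-\operatorname{div}X_i$ does not depend on $i$. Its total mass is 1, so $\sigma_z\ne0$ at some node $z$. Every $X_i$ with $v_i\ne z$ must use a link at $z$. This requires $r-1=k+1$ distinct links at $z$, which is impossible.

Therefore $\beta\le C\big(q_L/\beta+L/(\beta\sqrt N)\big)$, and the proposition follows. ∎

## IV. UPPER BOUNDS BY RANDOM SPANNING TREES

In this section $\gamma=2$, the graph $G$ is a fixed expander, and the loads are arbitrary integers with sum zero. Besides Eq. (2), we assume

$$|\log g(s+2)-\log g(s)|\le\varepsilon\quad\text{for all }s.\tag{10}$$

Constants depend only on $k$, $\lambda$ and a lower bound for $W$. We put $\Theta=N^{C\varepsilon}\log N$ with $C$ large, and write $X\lesssim Y$ when $X\le\Theta^{O(1)}Y$. We may assume $\Theta\le N$, since the final bound is otherwise trivial.

### A. The tree of cheapest routes

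Let $\phi_i$ be the cheapest cost from $i$ to $\mathcal D$ at the optimum $I$. The *reduced costs*

$$U_{ij}=w_{ij}-\phi_i+\phi_j$$

are nonnegative and satisfy $U_{ij}+U_{ji}=2$. Almost surely, the directed links with $U_{ij}=0$ are the arrows of a spanning tree $T$ directed toward $\mathcal D$.

Let $f_{ij}(s)$ be the probability density on $[0,2]$ proportional to $g(s+\phi_i-\phi_j-2I_{ij}-1)$, and put $\omega_{ij}=f_{ij}(0)$. Then

$$c\le f_{ij}\le C,\qquad\omega_{ji}=f_{ij}(2),\qquad|\log(\omega_{ij}/\omega_{ji})|\le\varepsilon.$$

The next lemma conditions on an optimal basis, an idea that goes back to Dyer, Frieze and McDiarmid [13]. A resemblance between optimal augmenting paths and loop-erased walks was noticed numerically by Middleton [14].

**Lemma 5.** *Given $(I,\phi)$, the tree $T$ has probability proportional to $\prod_{i\to j\in T}\omega_{ij}$. Given also $T$, the reduced costs of the other links are independent, with densities $f_{ij}$.*

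*Proof.* For fixed $(I,T)$, the map from $\xi$ to $\phi$ and the reduced costs off the tree is affine with determinant $\pm1$. Up to a null set, $(I,T)$ is the true pair exactly when those reduced costs lie in $(0,2)$. So the joint density is

$$\prod_{(ij)}g(U_{ij}+\phi_i-\phi_j-2I_{ij}-1),$$

with $U_{ij}=0$ on the arrows of $T$. Divide by the normalizing constants of all the $f_{ij}$, which depend only on $(I,\phi)$. ∎

From now on we condition on $(I,\phi)$. By Wilson's theorem [15], $T$ can be generated by loop-erased walks with transition probabilities $Q_{ij}\propto\omega_{ij}$. The walks may start from any nodes in any order, and each stops on hitting the tree built so far.

The following estimates also hold if the weights are altered by factors $1+O(1/\log N)$. The reversible walk with conductances $\sqrt{\omega_{ij}\omega_{ji}}$ has spectral gap at least $c$. Compare the lazy versions of the two walks step by step for $t_0=C\log N$ steps. This shows that the lazy $Q$-walk has all $t_0$-step probabilities between $1/\Theta N$ and $\Theta/N$. Its stationary law $\pi$ obeys the same bounds.

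For disjoint node sets $X,Y$ and for $Z\subseteq Y$, define

$$\Phi(Z)=\sum_{i\in X}\sum_jQ_{ij}\Pr\nolimits_j(\text{the walk first meets }X\cup Y\text{ in }Z).$$

Then

$$\Phi(Y)\ge\Theta^{-3}\min(|X|,|Y|),\qquad\Phi(Z)\le\Theta^2|Z|.\tag{11}$$

For the first bound, let $h_j$ be the probability of meeting $Y$ before $X$ from $j$. Stationarity and harmonicity give

$$\sum_{i\in X}\pi_i(Qh)_i=\tfrac12\sum_{i,j}\pi_iQ_{ij}(h_i-h_j)^2.$$

By the spectral gap of $G$, the right side is at least $c\min(|X|,|Y|)/\Theta N$. The second bound holds because $\pi$, restricted to $X\cup Y$, is stationary for the walk observed on that set.

### B. Segments and jumps

A *segment* is the node set of a directed path in $T$, possibly a single node. A *jump* is a directed link that is not an arrow of $T$. The conclusions of Lemmas 6–8 concern only $(T,U)$, and each holds with probability $1-O(1/N)$.

**Lemma 6.** *For every $J\ge1$, any $J$ segments cover $\lesssim\sqrt{JN}$ nodes.*

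*Proof.* The walk hits a given set of $n$ nodes within $t_0\lceil20\Theta N\log N/n\rceil$ steps, except with probability $N^{-20}$. In particular, it reaches $\mathcal D$ within $N^3$ steps.

Whenever the loop erasure has exactly $\lceil\sqrt N\rceil$ nodes, the walk returns to them within $\lesssim\sqrt N$ steps, with the same exception. This cuts the erasure back to at most that size. A union bound over times and starting nodes shows that every segment has $\lesssim\sqrt N$ nodes.

Now run Wilson's algorithm from $J\le N$ given nodes. When the tree first has at least $\sqrt{JN}$ nodes, it has $\lesssim\sqrt{JN}$ nodes. After that, each block of $t_0$ steps completes a branch with probability at least $\Theta^{-1}\sqrt{J/N}$.

By Chernoff's bound, $100\,\Theta\sqrt{JN}\log N$ blocks complete all branches, except with probability $N^{-5J}$. Sum over the $N^J$ choices of starting nodes and over $J$. ∎

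**Lemma 7.** *Every self-avoiding path with $n$ links and total reduced cost $s$ contains at most $C(\sqrt{ns}+\log N)$ jumps.*

*Proof.* Given $T$, at most $N\binom nJk^J$ paths have $n$ links and $J$ jumps. The costs of the jumps on one path are independent, and $\mathbb Ee^{-zU}\le C/z$ for every $z>0$. This includes reversed arrows, for which $U=2$.

Taking $z=J/s$, the probability that one of these paths costs at most $s$ is at most $N(C'ns/J^2)^J$. Put $s=J^2/(2C'n)$, and sum over $n\le N$ and $J\ge5\log_2N$. ∎

### C. Cheap connections between segments

**Lemma 8.** *Let $A_1,A_2,A_3$ be any disjoint sets, each a union of at most $J\ge1$ segments. Suppose that*

$$a:=\min(|A_1|,|A_2|)\ge\Theta^{20}(|A_3|+J).$$

*Then some path from $A_1$ to $A_2$ avoids $A_3$ and has reduced cost at most $t_*=\Theta^{15}J/a$.*

*Proof.* Specify each segment by its first node and its length. There are at most $(N+1)^{6J}$ choices, so it suffices to bound the failure probability of one choice by $N^{-10J}$. Run Wilson's algorithm from the $3J$ first nodes. This reveals a subtree $K_0$ and the three sets, which we may assume satisfy the hypotheses.

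*The exploration.* We explore from $A_1$, with reduced cost playing the role of time. We maintain a revealed subtree $K\supseteq K_0$ and a set $X\subseteq K$ of reached nodes, and put $Y=K\setminus X$. The rules are as follows.

* The nodes of $A_1$ are reached at time 0.
* When a node is reached, so is its successor in $T$, unless that successor is in $A_3$.
* A link $ij$ outside the tree *fires* at time $U_{ij}$ after $i$ is reached. We then reveal the path of $T$ from $j$ until it *lands* on $K$. The node $j$ is reached unless $j\in A_3$.

Newly revealed nodes are reached at once, so $Y\subseteq K_0$. A node reached by time $t$ is joined to $A_1$ by a path of cost at most $t$ that avoids $A_3$. We stop on reaching $A_2$, or at time $t_*\le1/\log N$. Until then, $|X\cap K_0|\ge a$ and $|Y|\ge a$.

*Deep nodes.* Put $\ell=\lfloor a/\Theta^7J\rfloor$. Call a node *deep* if it and its next $\ell$ successors lie in $Y\setminus A_3$.

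The tree $K_0$ consists of at most $3J$ disjoint branches. Consider a maximal run of nodes of $Y\setminus A_3$ along a branch. By the second rule, it begins either at the start of the branch or just after the end of a segment of $A_3$. So there are at most $4J$ runs. At most $|A_3|+4J\ell\le5a/\Theta^7$ nodes of $Y$ therefore fail to be deep.

*The rate of deep landings.* At any time, the history specifies three things:

* the arrows of $K$;
* the costs of the links that have fired, whose ends are in $K$;
* inequalities $U_{ij}>s_{ij}$ for the other jumps out of $X$, where $s_{ij}\le t_*$.

By Lemma 5, the rest of $T$ is again a weighted spanning tree. The only change is that each weight $\omega_{ji}$, with $i\in X$ and $j\notin K$, is divided by $\int_{s_{ij}}^2f_{ij}=1-O(1/\log N)$. So Eq. (11) applies.

Suppose that $i\in X$ and that the tree path from its neighbor $j$ lands on a deep node. Then $j\notin X$ and the link $ij$ is outside the tree, so it fires at rate at least $c$. The total rate of landings on deep nodes is therefore at least

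$$c\big[\Theta^{-3}\min(|X|,|Y|)-5\Theta^{-5}a\big]\ge\Theta^{-4}\min(|X\cap K_0|,|Y|).$$

*The duration.* Each deep landing moves at least $\ell$ nodes of $K_0$ from $Y$ to $X$. Divide the possible values of $|X\cap K_0|$ into intervals of length $\ell$. The duration of the exploration is then dominated by a sum of independent exponential variables, one for each interval. Their rates satisfy $r_n\ge\Theta^{-4}a$ and

$$\sum_n\frac1{r_n}\le3\Theta^4\sum_{n=0}^N\frac1{a+n\ell}\le\Theta^{13}\frac Ja.$$

Put $z=\Theta^{-4}a/2$. The probability that the exploration lasts until $t_*$ is at most

$$\exp\Big(2z\sum_nr_n^{-1}-zt_*\Big)\le\exp(-\Theta^{10}J)\le N^{-10J}.\qquad∎$$

## V. RESULTS

### A. Arbitrary broken links on expanders

**Theorem 1.** *Let $\gamma=2$ in Eq. (1), with biases as in Eq. (2). Let $G$ be any $k$-regular graph with spectral gap at least $\lambda$. With probability $1-O(1/N)$, every set $\mathcal B$ of broken links satisfies*

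$$S\le\Gamma_N\sqrt{N(\Omega+|\mathcal B|)},$$

*in each of the following cases.*

*(a) The traffic is Poisson with $\rho\ge C_k\log N$, and $W>0$ is arbitrary. Then $\Gamma_N=\log^CN$.*

*(b) The vehicles have any fixed placement, and $W\ge1$. Then $\Gamma_N=N^{C/W}\log^CN$, with $C=C(k,\lambda)$.*

The set $\mathcal B$ may thus be chosen with full knowledge of the traffic and the biases.

*Proof.* We show that the conclusions of Lemmas 6–8 imply $S\lesssim\sqrt{N\Xi}$ for every nonempty $\mathcal B$, where $\Xi=\Omega+|\mathcal B|$.

*Step 1: diversion paths.* Put $D=I'-I$ on the unbroken links. Let $\phi'$ be a potential of $I'$, and put $\theta=\phi'-\phi$. On unbroken links, (F1) gives

$$\begin{aligned}\theta_i-\theta_j&\le U_{ij}&&\text{if }D_{ij}\le0,\\ \theta_i-\theta_j&\ge U_{ij}+2(D_{ij}-1)&&\text{if }D_{ij}\ge1.\end{aligned}\tag{12}$$

A directed cycle with $D>0$ would have $U=0$ throughout, which is impossible since $T$ is a tree. The broken links displace $\Omega$ units of flow, and at most $\Omega$ vehicles are withdrawn. So $D$ is a sum, without cancellation, of at most $2\Omega$ self-avoiding *diversion paths*. Along each of them, $\theta$ is non-increasing.

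Let $A$ be the set of their nodes. Then $S\le k|A|+|\mathcal B|$ and $S\le m$. We may assume that $|A|$ exceeds a large multiple of $\Xi$, since otherwise the bound is immediate. Add a constant to $\theta$ so that 0 is a median of $\theta$ on $A$.

Let $J$ be $\Xi$ plus the number of jumps with $D>0$. The nodes of $A$ on which $\theta$ lies in a given interval form a union of at most $3J$ segments. Indeed, each segment starts either where a diversion path enters the interval or at the head of a jump, and segments with the same start are nested. By Lemma 6, it suffices to prove that $J\lesssim\Xi$.

*Step 2: extreme levels.* Suppose that $V_s=\{\theta\ge s\}$ has at most $N/2$ nodes. It has at least $\alpha|V_s|$ outgoing links, of which at most $2\Xi$ are broken or have $D>0$. By Eq. (12), the others end in $V_{s-2}$. Hence $|V_{s-2}|\ge(1+\alpha/2k)|V_s|$, unless $|V_s|\le4\Xi/\alpha$.

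The same argument applies to the sets $\{\theta\le s\}$. So all but $O(\Xi)$ nodes have levels in one interval of length $C\log N$. This interval contains most of $A$, and hence contains 0.

*Step 3: intermediate levels.* We claim that, for $0<x\le1$,

$$\#\{i\in A:|\theta_i|\ge x\}\lesssim J/x.\tag{13}$$

Let $n(s)=\#\{i\in A:\theta_i\ge s\}$, and suppose that $n(x)\ge\Theta^{50}J/x$. Cut $[x/2,x)$ into $\lceil\Theta^{23}\rceil$ equal intervals. One of them, $[s,s')$, satisfies $n(s)\le(1+\Theta^{-21})n(s')$, since otherwise $n(x/2)>N$.

Let $A_1$, $A_2$ and $A_3$ be the parts of $A$ on which $\theta\ge s'$, $\theta<s$ and $s\le\theta<s'$, respectively. Move into $A_3$ the endpoints of all broken links. Do the same for the at most $2\Omega$ links with $D>0$ that lead directly from $A_1$ to $A_2$.

Each moved node adds at most one segment to the description of each set. So the three sets are unions of $O(J)$ segments, and

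$$\min(|A_1|,|A_2|)\ge n(s')/2,\qquad|A_3|\le\Theta^{-21}n(s')+O(J).$$

Lemma 8 provides a path from $A_1$ to $A_2$ that avoids $A_3$ and costs at most $C\Theta^{-35}x$. Shorten it so that it has no interior node in $A_1\cup A_2$. All its links are then unbroken and have $D\le0$. By Eq. (12), its cost is at least $s'-s\ge\Theta^{-23}x/4$, a contradiction.

For negative levels, cut $(-x,-x/2]$ in the same way, with $A_2$ now the smaller set. This proves Eq. (13).

*Step 4: counting the jumps.* Divide the levels into $O(\log N)$ windows. One is $|\theta|<x$ with $x=1/N$. The others are $x\le\pm\theta<2x$, with $x=2^n/N\le C\log N$ and $n\ge0$. By Eq. (13), each window contains $\lesssim J/x$ nodes of $A$. For the central window this is trivial.

Consider the parts of the diversion paths inside one window. By Eq. (12), each has reduced cost at most $2x$ and uses at most $x$ links with $D\ge2$. A link with $D=1$ belongs to only one path. So their total length is

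$$\lesssim J/x+\Omega x\lesssim J/x.$$

By Lemma 7 and the Cauchy–Schwarz inequality, they contain $\lesssim\sqrt{\Omega J}+\Omega$ jumps.

There are $O(\Omega\log N)$ jumps between different windows. By Step 2, only $O(\Xi)$ jumps touch a node outside all windows. Altogether $J\lesssim\Xi+\sqrt{\Xi J}$, so $J\lesssim\Xi$. Taking $\varepsilon=2/W$ proves (b).

*Step 5: dense traffic.* The pair $(T,U)$ is unchanged when $\Delta n$ is added to $\Lambda$, for any integer function $n$. It therefore depends on $\Lambda$ only through its class in the sandpile group, the finite group of integer loads of sum zero modulo such additions.

We use a theorem of Jerison, Levine and Pike [16, Theorems 1.2 and 4.3]. On a connected $k$-regular graph, the class of at least $C_k'N\log N$ independent, uniformly placed units is within total variation distance $1/N$ of uniform. Up to an error $O(1/N)$, we may thus assume that the class of $\Lambda$ is uniform.

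For an antisymmetric integer function $a$ on the links, replacing $\xi$ by $\xi+2a$ has the same effect on $(T,U)$ as adding $\operatorname{div}a$ to $\Lambda$. This preserves the uniform law. Take the $a_e$ independent, with probabilities proportional to $e^{-|a_e|/\log N}$.

The density of $\xi_e+2a_e$ satisfies Eq. (2), and satisfies Eq. (10) with $\varepsilon=1/\log N$. So the conclusions of Lemmas 6–8 hold for the original pair $(T,U)$ with $\Theta=C\log N$. This proves (a). ∎

### B. Randomly broken links on random regular graphs

**Theorem 2.** *Let $G$ be a uniformly random $k$-regular graph with Poisson traffic, costs as in Eq. (1), and a fixed bias density satisfying Eq. (2). Break each link independently with probability $B/m$, where $1\le B\le m/2$. The following hold for large $N$, uniformly in $B$.*

*(a) If $\gamma=2$ and $\rho=\log^2N$, then for every $W>0$,*

$$\frac{\sqrt{NB}}{\log^CN}\le\mathbb ES\le\sqrt{NB}\,\log^CN.$$

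*(b) If $\gamma\ge2$ and $\rho>0$ are fixed, then for every $W>0$,*

$$\mathbb ES\ge c\sqrt{NB}.$$

*If moreover $\gamma=2$ and $W\ge1$, then $\mathbb ES\le N^{C_k/W}\sqrt{NB}$, where $C_k$ depends only on $k$.*

*Proof.* Propositions 2 and 4 give

$$\mathbb ES\ge c\beta^4\min\big(\sqrt{mB},\ \beta^2B\sqrt N\big)\ge c\beta^6\sqrt{NB}.$$

This proves both lower bounds.

For the upper bounds, events of probability $O(1/N)$ contribute $O(1)$ to $\mathbb ES$. So we may assume that $G$ is an expander. Equation (4), (F1) and the $\ell^1$ bound on $\Delta^{-1}$ give

$$\mathbb E\sum_e|I_e|\le C(1+\rho)N\log N.$$

Hence $\mathbb E(\Omega+|\mathcal B|)\le C(1+\rho)B\log N$. Theorem 1 and Jensen's inequality complete the proof. In (b), the logarithms are absorbed into $N^{C_k/W}$ for large $N$. ∎

### C. The dependence on the number of broken links

In the regime of Theorem 2(a), the expected number of changed links per broken link is $\sqrt{N/B}$, up to logarithms. This is an asymptotic counterpart of the decrease observed in Ref. [1]. The effects of different failures are far from additive. For a failure probability $p$ between $1/m$ and $1/2$, the expected fraction of changed links is $\sqrt p$ up to powers of $\log N$, rather than $p$.

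Proposition 4 also has a direct meaning at fixed density. A link carries flow 1 whenever its bias lies in $(\tau_{e,0}-1,\tau_{e,0})$. So with probability at least $c$, a random road carries exactly one vehicle, and yet closing it changes the optimal traffic on at least $c\sqrt N$ roads. On an expander, the same vehicle could be given a detour of length $O(\log N)$.

## VI. CONCLUSION

We have shown that exact re-optimization of indivisible traffic is a nonlocal operation on random regular networks, once ties are broken by random linear biases. At every fixed density and for every $\gamma\ge2$, breaking $B$ random links changes at least $c\sqrt{NB}$ links on average. For quadratic costs and density $\log^2N$, this square-root law is correct up to logarithms, however weak the biases are. For quadratic costs and dense traffic, a square-root upper bound in terms of the number of broken links and the traffic they carried also holds against arbitrary attacks on any regular expander.

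A matching upper bound remains open for weak biases at fixed density, and for $\gamma>2$. Our theorems also do not cover the unbiased model, in which a planner may use the degeneracy of the optimum to keep the diversion small.
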